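\documentclass[journal,draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tY}{\tilde{Y}}

\begin{document}

\title{Feedback and Mutual Secrecy on a Broadcast Channel with a Wide Common Link: The Limiting Rate-Equivocation Region up to the Link Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback can raise both the rates of a broadcast channel and the secrecy of each message from the other receiver, but the best tradeoff is known only for special channels. This paper considers an arbitrary finite-alphabet channel with input $X$ and outputs $Y,Z$, used in parallel with a common noiseless link of rate $C_0$, as in Dueck's example. For noiseless feedback from both receivers, we give a single-letter outer bound on the two rates and the two equivocation rates. Once $C_0$ is large enough, the bound is achievable to within any prescribed $\epsilon>0$ wherever neither rate exceeds $C_0$, and wherever one rate is zero. Without secrecy, we also treat feedback of $Z$ alone. As $C_0\to\infty$, the sum capacity minus $C_0$ then converges to $\max[I(X;Z)+I(S;Y)-I(S;Z)]$, where $S$ is generated from $(X,Z)$. If each output is determined by the input and the other output, we obtain the whole limiting capacity region without secrecy. Two examples show how far the results can lie from the cut-set bound and how they apply to a channel with no separate link.
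\end{abstract}

\section{Introduction}

Wyner \cite{Wy} and Csisz\'ar and K\"orner \cite{CK} described secure transmission by a tradeoff between the rate of a message and its equivocation at a second receiver. On a down-link each receiver has a message of its own and may overhear the other one. This is the broadcast channel with mutual secrecy requirement (BC-MSR), for which inner and outer bounds were given in \cite{LMSY,XCC}.

Ahlswede and Cai \cite{AC} showed that output feedback supplies a secret key, and that using it in this way is optimal for physically degraded wiretap channels. Rate-limited and generalized feedback were studied in \cite{AFJK,BPS}. Dai, Yu and Ma \cite{DYM} asked what else feedback should be used for when the channel is not degraded. For the BC-MSR they proposed to combine keys with compressed descriptions of past transmissions, and they examined this proposal on Dueck-type and Blackwell-type channels. They left the optimal scheme open.

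Much of the difficulty is present without secrecy. The standard outer bound is due to Ozarow and Leung \cite{OL}, and general inner bounds appear in \cite{SW,VP}. The conclusive results known to us concern special transition laws. They include physically degraded channels \cite{EG}, Dueck's additive channel and its generalization \cite{Du,SW}, erasure channels with public state feedback and secrecy \cite{CPFD}, and the Gaussian sum capacity at high power \cite{GLSW}. The recent formula of Salek and Smith \cite{SS} concerns channels without feedback.

Dueck's channel consists of a noisy part and a noiseless link seen by both receivers. In this paper we keep the link, let its rate $C_0$ be large, and allow the noisy part to be \emph{any} finite-alphabet broadcast channel. We prove three results, each tight to within an error that vanishes as $C_0\to\infty$.
\begin{itemize}
\item With feedback from both receivers, we characterize the two rates and the two equivocation rates whenever $R_1,R_2\le C_0$ or one rate is zero. The answer is in general not the cut-set bound. A single penalty is subtracted from the cooperative sum rate and from both key rates. Only two corners of the rate region are left out, and their size does not grow with $C_0$.
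\item With perfect feedback from Receiver 2, and noisy feedback or none from Receiver 1, we characterize the rates without secrecy when $R_2$ lies between a constant and $C_0$. This gives the limiting sum capacity.
\item If each output is a function of the input and the other output, we obtain the whole capacity region without secrecy, including the corners.
\end{itemize}

The scheme uses keys as in \cite{AC} and descriptions as in \cite{SW,BPS,DYM}, together with a third device. One message is a large table, the other is a position in it, and the entry at that position selects the codeword. After seeing the outputs, the transmitter publishes a pair of decoding rules that return the two messages. The split into a table and a position is modelled on the secure computation protocol of Feige, Kilian and Naor \cite{FKN}, run backwards. The main work is to make the position as short as the converse allows. Our converse uses the same kind of auxiliary variable as Watanabe's strong converse exponent for Wyner--Ziv coding \cite{Wa}, and our penalty has the form of his two soft Markov terms.

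Section \ref{secII} collects two standard lemmas. Section \ref{secIII} states the model and the results, and Section \ref{secIV} proves achievability. Section \ref{secV} gives two examples and Section \ref{secVI} concludes. The converses are in the Appendix.

\section{Preliminaries}\label{secII}

\emph{Notations}: All random variables have finite alphabets, and logarithms are to base $2$. We write $[a]^+=\max\{a,0\}$, $[m]=\{1,\dots,m\}$, $Y_i^j=(Y_i,\dots,Y_j)$ and $Y^j=Y_1^j$. The binary entropy function is $h$. We use the typicality lemmas, the channel coding theorem, the Slepian--Wolf theorem and the support lemma as given in \cite{EK}.

\begin{lemma}[Quantization]\label{L1}
Let $S\to E\to Y$ be a Markov chain, let $A_0$ be a function of $(E,Y)$, and let $\delta>0$. There are arbitrarily large $k$ and functions $J$ of $E^k$ such that, for i.i.d.\ $(E^k,Y^k)$ and all functions $A,A'$ of $(E,Y)$,
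\begin{align}
H(A'^k|J,A^k)&\le k\big(H(A'|S,A)+\delta\big),\label{q1}\\
H(J|A^k)&\le k\big(I(S;E)-I(S;A)+\delta\big).\label{q2}
\end{align}
Moreover, there is a binary string $\sigma(J)$, of fixed length at most $k(I(S;E)-I(S;A_0)+\delta)$, with $H(J|\sigma(J),A_0^k)\le k\delta$.
\end{lemma}
\begin{IEEEproof}
The covering lemma and the conditional typicality lemma give a codebook of at most $2^{k(I(S;E)+\delta/4)}$ words and an index $J=J(E^k)$ whose word is jointly typical with $(E^k,Y^k)$ with probability tending to one. Counting conditionally typical sequences gives (\ref{q1}) with $\delta/4$ in place of $\delta$. Since $H(J|A^k)=H(J)-kH(A)+H(A^k|J)$, we get (\ref{q2}) with $\delta/2$. Now concatenate many independent copies of this quantizer. Both bounds are preserved, and the Slepian--Wolf theorem with Fano's inequality gives $\sigma$.
\end{IEEEproof}

\begin{lemma}[Leftover hashing, see \cite{BBCM}]\label{L2}
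Suppose that $\Pr\{P(T|T')>2^{-a}\}\le\eta$. For every integer $b\ge0$ there is a function $\kappa$ with values in $\{0,1\}^b$ such that the law of $(\kappa(T),T')$ is within $\ell_1$ distance $2\eta+2^{(b-a)/2}$ of the product of the uniform law and the law of $T'$.
\end{lemma}

\section{Problem Formulation and Main Results}\label{secIII}

The channel $P(y,z|x)$ is memoryless. Receiver 1 observes $Y$ and Receiver 2 observes $Z$. During the first $i$ channel uses the transmitter may also send $\lfloor iC_0\rfloor$ noiseless bits to both receivers. Let $F$ denote all such bits in a code of length $N$. The model of \cite{DYM} is the case $C_0=0$.

The messages $M_1,M_2$ are independent and uniform. Under \emph{full feedback}, the input and the link bits at time $i$ are functions of the messages, private randomness and $(Y^{i-1},Z^{i-1})$. Receiver 1 decodes $M_1$ from $(F,Y^N)$, and Receiver 2 decodes $M_2$ from $(F,Z^N)$.

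A \emph{tuple} is a vector $(R_1,R_2,\Delta_1,\Delta_2)$ with $0\le\Delta_j\le R_j$. It is \emph{achievable} if there are codes with $N\to\infty$, vanishing error probability, $H(M_j)/N\to R_j$ and
\[
\liminf\tfrac1N H(M_1|F,Z^N)\ge\Delta_1,\qquad
\liminf\tfrac1N H(M_2|F,Y^N)\ge\Delta_2 .
\]
The set of achievable tuples is closed. A pair $(R_1,R_2)$ stands for the tuple with $\Delta_1=\Delta_2=0$. A tuple is \emph{$\epsilon$-achievable} if it becomes achievable when each coordinate $t$ is replaced by $[t-\epsilon]^+$.

For a joint distribution
\begin{equation}\label{law1}
P(w,x)P(y,z|x)P(s|w,y,z)
\end{equation}
define the penalty
\begin{equation}\label{pen}
\Lambda=I(S;Z|Y)+I(W;Y|S,Z).
\end{equation}
Let $\mathcal R_2(C_0)$ be the set of tuples that satisfy
\begin{align}
R_2&\le C_0+I(W;Z)-I(S;Y|W,Z),\label{m1}\\
R_1+R_2&\le C_0+I(W;Y,Z)-\Lambda,\label{m2}\\
\Delta_1&\le H(Y|Z)-\Lambda,\label{m3}\\
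\Delta_2&\le H(Z|Y)-\Lambda\label{m4}
\end{align}
in the following closed sense: for every $\eta>0$, some distribution (\ref{law1}) satisfies all four inequalities with $\eta$ added on the right. Define $\mathcal R_1(C_0)$ by exchanging the two receivers.

\begin{theorem}\label{T1}
Assume full feedback.
\begin{enumerate}
\item For every $C_0\ge0$, all achievable tuples lie in $\mathcal R_1(C_0)\cap\mathcal R_2(C_0)$.
\item For every channel and every $\epsilon>0$ there is a finite $C^*$ such that, for all $C_0\ge C^*$, every tuple in $\mathcal R_1(C_0)\cap\mathcal R_2(C_0)$ with
\begin{equation}\label{range}
\max\{R_1,R_2\}\le C_0\quad\mbox{or}\quad\min\{R_1,R_2\}=0
\end{equation}
is $\epsilon$-achievable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The code has three layers. The inner layer quantizes the transmitter's observations into $S$ and lets each quantization index select the next codeword. The middle layer is the table construction. The outer layer corrects errors and extracts keys. Details are in Section \ref{secIV}, and part 1 is proved in the Appendix.
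\end{IEEEproof}

\begin{remark}
The choice $S=Y$ makes $\Lambda=0$, but it limits $R_2$ to $C_0+I(W;Z)-H(Y|W,Z)$. Theorem \ref{T1} gives the price, in sum rate and in secrecy, of going beyond this value. For $R_1=0$ the proof uses only (\ref{m1}) and (\ref{m4}). These two inequalities therefore give the entire limiting rate-equivocation region of a wiretap channel with a public link and feedback from both outputs. There the optimal scheme consists of a key and a description, as proposed in \cite{DYM}. If both messages are fully secret and the link is wide, only the elementary constraints $R_1\le H(Y|Z)$ and $R_2\le H(Z|Y)$ remain.
\end{remark}

\begin{remark}
The bounds can be evaluated to any accuracy. We have
\begin{equation}\label{pen2}
\Lambda=H(Z|Y)-\big[H(Z|S)-H(Y|S)\big]-H(Y|W,S,Z),
\end{equation}
and the right side of (\ref{m1}) is $C_0+H(Z)-H(Y,Z|W)+H(Y|W,S,Z)$. Merge the letters $w$ whose laws $P(x|w)$ lie in one cell of a fine grid, and likewise the letters $s$ according to $P(y,z|s)$. This changes $H(Y,Z|W)$ and the bracket only slightly, and it cannot decrease $H(Y|W,S,Z)$. Redrawing $S$ from its law given $(W,Y,Z)$ restores the form (\ref{law1}). The resulting alphabet sizes depend only on the accuracy and the channel alphabets.
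\end{remark}

Next we weaken the feedback. Under \emph{partial feedback} the channel is $P(y,z,\tilde y|x)$, and the transmitter observes $(Z^{i-1},\tY^{i-1})$ before time $i$. A constant $\tY$ means that Receiver 1 is silent, and $\tY=Y$ is full feedback. Let $\mathcal P(C_0)$ be the set of pairs satisfying
\begin{align}
R_2&\le C_0+I(X;Z)-I(S;\tY|X,Z),\label{p1}\\
R_1+R_2&\le C_0+I(X;Z)-I(S;\tY|X,Z)+I(S;Y)-I(S;Z)\label{p2}
\end{align}
for some distribution $P(x)P(y,z,\tilde y|x)P(s|x,z,\tilde y)$. By the support lemma we may take $|\mathcal S|\le|\mathcal X||\mathcal Z||\tilde{\mathcal Y}|+1$, so this set is closed.

\begin{theorem}\label{T2}
Under partial feedback, for every $C_0\ge0$, all achievable pairs lie in $\mathcal P(C_0)$. For every channel and every $\epsilon>0$ there is a finite $C^*$ such that each pair in $\mathcal P(C_0)$ with $C^*\le R_2\le C_0$ is $\epsilon$-achievable. Consequently the sum capacity $C_\Sigma$ satisfies
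\begin{equation}\label{sum}
\lim_{C_0\to\infty}(C_\Sigma-C_0)=\max\big[I(X;Z)-I(S;\tY|X,Z)+I(S;Y)-I(S;Z)\big],
\end{equation}
where the maximum is over $P(x)$ and $P(s|x,z,\tilde y)$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{secIV} and the Appendix.
\end{IEEEproof}

If $S$ depends on $X$ alone, the expression in (\ref{sum}) is $I(S;Y)+I(X;Z|S)$, which appears in the K\"orner--Marton outer bound for channels without feedback \cite{Ma}. The converse of Theorem \ref{T2} holds even if Receiver 2 is told $M_1$. Bracher and Wigger \cite{BW} observed that feedback can act as partial message side information. In the range of Theorem \ref{T2} it is worth as much as the entire message.

For one class of channels we can also treat the corners. Let $\mathcal O_2(C_0)$ be the set of pairs with
\begin{equation}\label{ol}
R_2\le C_0+I(Q;Z),\qquad R_1+R_2\le C_0+I(Q;Z)+I(X;Y,Z|Q)
\end{equation}
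for some $P(q,x)$ with $|\mathcal Q|\le|\mathcal X|+1$. Define $\mathcal O_1(C_0)$ by exchanging the receivers. These are the Ozarow--Leung bounds for our model, and they hold for every channel.

\begin{theorem}\label{T3}
Assume full feedback, and suppose that $Y$ is a function of $(X,Z)$ and $Z$ is a function of $(X,Y)$. For every $\epsilon>0$ there is a finite $C^*$ such that, for all $C_0\ge C^*$, every pair in the outer bound $\mathcal O_1(C_0)\cap\mathcal O_2(C_0)$ is $\epsilon$-achievable.
\end{theorem}
\begin{IEEEproof}
See Section \ref{secIV} and the Appendix.
\end{IEEEproof}

This class contains the Blackwell-type channel in which the same noise is added to both outputs.

\begin{remark}
Restriction (\ref{range}) cannot be dropped. Let $Y=X$ be a bit, and let $Z$ be $X$ erased with probability $1/2$. For $0<\rho\le1/2$, the pair $(1-\rho,C_0+\rho)$ lies in $\mathcal R_2(C_0)$, with $W=S=X$. It lies in $\mathcal R_1(C_0)$, with $W=X$ and $S$ constant. However, (\ref{ol}) gives $R_1+R_2\le C_0+1-\rho$.
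\end{remark}

\begin{remark}
We use none of the bounds stated in \cite{DYM}, and one of them conflicts with Theorem \ref{T1}. In the Dueck-type example there, the two outputs are pairs of bits with the same first bit. Hence a fully secret rate is at most $H(Y|Z)\le1$. The hybrid region displayed there, with all noise parameters equal to $0.05$, contains rates above $1$.
\end{remark}

\section{Proof of Achievability}\label{secIV}

We treat both kinds of feedback together. Fix a distribution
\begin{equation}\label{law}
P(w,x)P(y,z,\tilde y|x)P(s|w,z,\tilde y)
\end{equation}
and put $E=(W,Z,\tY)$, so that $S\to E\to Y$. Define
\begin{align}
B&=I(W;Z)-I(S;\tY|W,Z),\label{B}\\
\Gamma&=B+I(S;Y)-I(S;Z)=I(W;S,Z)-I(S;E)+I(S;Y).\label{G}
\end{align}
For $W=X$, the right sides of (\ref{p1}) and (\ref{p2}) are $C_0+B$ and $C_0+\Gamma$. For $\tY=Y$, (\ref{pen2}) gives $\Gamma=I(W;Y,Z)-\Lambda$. In that case the right sides of (\ref{m1})--(\ref{m4}) are
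\begin{equation}\label{four}
C_0+B,\quad C_0+\Gamma,\quad \Gamma+H(Y,Z|W)-H(Z),\quad \Gamma+H(Y,Z|W)-H(Y).
\end{equation}

\subsection{The Outer Code and the Equivocation Analysis}

A \emph{strategy} of length $n$ starts from independent random variables $U_1,U_2$ known to the transmitter. It uses the channel $n$ times, with feedback and private randomness, and then produces a link symbol $F$ in a finite set $\mathcal F$. Put $T_1=(F,Y^n)$, $T_2=(F,Z^n)$, $I_j=I(U_j;T_j)$ and
\begin{gather*}
r=\frac{I_2-\log|\mathcal F|}{n},\qquad g=\frac{I_1+I_2-\log|\mathcal F|}{n},\\
d_j=\frac{I_1+I_2+H(T_1,T_2|U_1,U_2)-H(T_{3-j})}{n}.
\end{gather*}
The next lemma applies the key chaining of \cite{AC} to a strategy.

\begin{lemma}\label{L3}
Let $C_0>0$ and fix a strategy. Under full feedback, a tuple is achievable if
\[
I_2/n\le R_2\le C_0+r,\qquad R_1+R_2\le C_0+g,\qquad \Delta_j\le[d_j]^+\quad(j=1,2).
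\]
For $\Delta_1=\Delta_2=0$ this also holds under partial feedback.
\end{lemma}
\begin{IEEEproof}
The numbers $e_1=n(C_0+r-R_2)$ and $e_2=nR_2-I_2$ are nonnegative. They satisfy $\log|\mathcal F|+e_1+e_2=nC_0$ and $nR_j\le I_j+e_j$. For $j=1,2$, append the same $e_j$ fresh uniform bits to $U_j$ and to $F$. This raises $I_j$ by $e_j$ and raises $H(T_1)$ and $H(T_2)$ by $e_1+e_2$, so $d_1,d_2$ do not change. If $e_j$ is not an integer, first repeat the strategy many times and then round down, at a vanishing loss. We may therefore assume that $nR_j\le I_j$ and $\log|\mathcal F|\le nC_0$.

\emph{Code construction}: The strategy defines a memoryless channel from $(U_1,U_2)$ to $(T_1,T_2)$. Fix $\delta>0$. Draw independent random codebooks of length $m$, the $j$th with $2^{\lfloor m[I_j-\delta]^+\rfloor}$ words. Let $G=(G_1,G_2)$ be uniform indices. Fix codebooks for which, with probability tending to one as $m\to\infty$, both indices are decoded correctly and $(U_1^m,U_2^m,T_1^m,T_2^m)$ is jointly typical.

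\emph{Key generation}: Let $P$ denote the law induced by this code. With probability tending to one,
\begin{gather*}
P(G|T_1^m,T_2^m)\ge\tfrac12,\qquad
P(T_1^m,T_2^m|G)\le2^{-m(H(T_1,T_2|U_1,U_2)-\delta)},\\
P(T_2^m)\ge2^{-m(H(T_2)+\delta)}.
\end{gather*}
The first bound follows from reliable decoding and Markov's inequality. The second follows from typicality. The third holds because $T_2^m$ lies with high probability in a set of size at most $2^{m(H(T_2)+\delta/2)}$. By Bayes' rule they imply
\[
P(T_1^m|T_2^m)\le8\cdot2^{-m(nd_1-4\delta)}.
\]
Put $b_j=\lfloor m[n\Delta_j-5\delta]^+\rfloor$. Lemma \ref{L2} and continuity of entropy give a key $\kappa_1(T_1^m)$ of $b_1$ bits with $H(\kappa_1|T_2^m)\ge b_1-o(m)$. The key $\kappa_2(T_2^m)$ is obtained in the same way. Under full feedback the transmitter knows both keys. If $\Delta_1=\Delta_2=0$, no key is needed.

\emph{Encoding and decoding}: Use the code in $\beta$ blocks, the first with dummy indices. In block $t\ge2$, the index $G_j$ consists of $\lfloor m[nR_j-\delta]^+\rfloor$ message bits followed by uniform dummy bits. The key $\kappa_j$ of block $t-1$ is added to its first $b_j$ bits. The $m$ link symbols of a block take at most $mnC_0+1$ bits and are sent after that block. For large $m$, two final blocks with a constant channel input clear the backlog. Each receiver then decodes its indices and removes its keys.

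\emph{Equivocation analysis}: The indices of each block are uniform and independent of the past. Hence the triples $(G,T_1^m,T_2^m)$ of the $\beta$ blocks are i.i.d. Let $M'_t$ be the $b_1$ encrypted message bits for Receiver 1 in block $t$. Expand the equivocation of $(M'_2,\dots,M'_\beta)$ by the chain rule, starting from $t=\beta$. In the term for $M'_t$, condition also on the triples of blocks $t,\dots,\beta$. These determine $M'_{t+1},\dots,M'_\beta$, and given them $M'_t$ is a one-to-one function of the key of block $t-1$. Thus the equivocation of $M_1$ is at least $(\beta-1)H(\kappa_1|T_2^m)$. The same argument applies to $M_2$. Let $m\to\infty$, then $\beta\to\infty$, and then $\delta\to0$.
\end{IEEEproof}

\subsection{The Inner Code}

The table construction will reduce $R_2$ by the uncertainty that remains about a description $J$, given $Z^n$ and the input $\theta$ of the inner code. We reduce this uncertainty by letting each description select the next codeword.

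\begin{lemma}\label{L4}
For every $\delta>0$ there are a length $n$, a random variable $\theta$ chosen before transmission, and a function $J$ of $(\theta,Z^n,\tY^n)$ with the following properties. Each $W_i$ is a function of $(\theta,Z^{i-1},\tY^{i-1})$, and $X_i$ is drawn afresh from $P(x|W_i)$. The vectors $(W_i,X_i,Y_i,Z_i,\tY_i)$ are i.i.d.\ with the law in (\ref{law}), and
\begin{align}
H(J|\theta,Z^n)&\le n([-B]^++\delta),\label{i1}\\
I(\theta;J,Z^n)-H(J|Y^n)&\ge n(\Gamma-\delta).\label{i2}
\end{align}
\end{lemma}
\begin{IEEEproof}
It suffices to prove the bounds with a constant multiple of $\delta$. Apply Lemma \ref{L1} with $A_0=(W,Z)$. The string $\sigma$ has at most $k(I(S;\tY|W,Z)+\delta)$ bits. Write $\sigma=(\phi,\psi)$, where $\phi$ consists of the first $\lfloor k[I(W;Z)-\delta]^+\rfloor$ bits, or of all bits if there are fewer. Then $\psi$ has at most $k([-B]^++2\delta)+1$ bits.

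Let $n=bk$ and $\theta=(\theta_1,\dots,\theta_b)$. The $\theta_t$ are independent random codebooks, each with one word of length $k$ for every value of $\phi$ and with entries drawn i.i.d.\ from $P(w)$. Let $J_t$ be the quantization index of the sequence $E^k$ in sub-block $t$, and let $J=(J_1,\dots,J_b)$. Sub-block 1 uses a fixed row of $\theta_1$. Sub-block $t+1$ uses row $\phi(J_t)$ of $\theta_{t+1}$. Each codebook is independent of everything before it, so the sub-blocks are i.i.d.\ with the required law.

For $t<b$, the usual random coding argument shows that $\phi(J_t)$ can be decoded from $\theta_{t+1}$ and the $Z$-outputs of sub-block $t+1$. This argument does not require $\phi(J_t)$ to be uniform. Hence $H(\phi(J_t)|\theta,Z^n)\le k\delta$ for large $k$. Also $H(\phi(J_b))\le k\log|\mathcal Z|$. All the strings $\phi(J_t)$, together with $\theta$, determine $W^n$. Given these and $Z^n$, the entropy of $J_t$ is at most the length of $\psi$ plus $k\delta$. Therefore
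\[
H(J|\theta,Z^n)\le k\log|\mathcal Z|+n([-B]^++4\delta)+b,
\]
which gives (\ref{i1}) for large $k$ and $b$.

The word used in sub-block $t$ is a function of $(\theta,J_{t-1})$. The chain rule thus gives $H(J,Z^n|\theta)\le bH(J_1,Z^k|W^k)$, while $H(J,Z^n)=bH(J_1,Z^k)$. By (\ref{q1}),
\[
I(\theta;J,Z^n)\ge bI(W^k;J_1,Z^k)\ge n(I(W;S,Z)-\delta).
\]
By (\ref{q2}), $H(J|Y^n)\le n(I(S;E)-I(S;Y)+\delta)$. Now (\ref{i2}) follows from (\ref{G}).
\end{IEEEproof}

\subsection{The Table Construction}

\begin{lemma}\label{L5}
For every distribution (\ref{law}) and every $\delta>0$ there is a strategy with
\[
r\ge\min\{0,B\}-\delta,\qquad g\ge\Gamma-\delta,
\]
in which the time-averaged law of the channel input is within $\delta$ of $P(x)$. Under full feedback it also satisfies
\[
d_1\ge H(Y|Z)-\Lambda-\delta,\qquad d_2\ge H(Z|Y)-\Lambda-\delta .
\]
\end{lemma}
\begin{IEEEproof}
Again a constant multiple of $\delta$ suffices. Regard the code of Lemma \ref{L4} as a memoryless channel from $\theta$ to $(J,Y^n,Z^n)$, and use it $\ell$ times. Bold letters denote the resulting sequences, and $o(\cdot)$ refers to $\ell\to\infty$.

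Choose a code for the output $(J,Z^n)$ with $L=\lceil2^{\ell(I(\theta;J,Z^n)-\delta)}\rceil$ words $\boldsymbol\theta(l)$, a decoder $\hat l(\mathbf j,\mathbf z)$ and error probability $o(1)$. We may take all the words to be typical, with a typicality parameter as small as we wish. Define
\[
\mathcal J(l,\mathbf z)=\big\{\mathbf j:\ \hat l(\mathbf j,\mathbf z)=l,\ P(\mathbf j|\boldsymbol\theta(l),\mathbf z)\ge2^{-\ell(H(J|\theta,Z^n)+\delta)}\big\},
\]
and take this set to be empty if $\mathbf z$ is impossible under $\boldsymbol\theta(l)$. For fixed $\mathbf z$ these sets are disjoint. Each has at most $m/2$ elements, where
\[
m=2\big\lceil2^{\ell(H(J|\theta,Z^n)+\delta)}\big\rceil .
\]
Let $\mathcal J(\mathbf z)$ be their union. When a uniform index $l$ is sent, $\mathbf J\in\mathcal J(l,\mathbf Z)$ with probability $1-o(1)$.

\emph{Encoding}: A \emph{table} is a map $\tau:[Lm]\to[L]$ that takes each value exactly $m$ times. Let $\mathcal T$ be the set of tables. Take $U_1$ uniform on $[Lm]$ and $U_2$ uniform on $\mathcal T$, independently. The transmitter sends the word with index $U_2(U_1)$, which is uniform on $[L]$.

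\emph{Decoding rules}: A \emph{rule} consists of a map $f$ from sequences $\mathbf j$ to $[Lm]$ and a table $\tau_{\mathbf z}$ for each $\mathbf z$. Draw a random rule as follows. The values of $f$ are independent and uniform. Call $\mathbf j\in\mathcal J(\mathbf z)$ \emph{isolated} for $\mathbf z$ if no other element of $\mathcal J(\mathbf z)$ has the same value of $f$. Choose $\tau_{\mathbf z}$ uniformly among the tables with
\[
\tau_{\mathbf z}(f(\mathbf j))=\hat l(\mathbf j,\mathbf z)\quad\mbox{for all $\mathbf j$ isolated for $\mathbf z$}.
\]
Such tables exist, because the prescribed positions are distinct and no value is prescribed more than $m/2$ times.

Fix $\mathbf z$, $l$ and $\mathbf j\in\mathcal J(l,\mathbf z)$. Since $|\mathcal J(\mathbf z)|\le Lm/2$, the sequence $\mathbf j$ is isolated with probability at least $1/2$. In that case $(f(\mathbf j),\tau_{\mathbf z})$ is one of the $m|\mathcal T|$ pairs $(i,\tau)$ with $\tau(i)=l$. For a permutation $\pi$ of $[Lm]$, the substitution $(f,\tau_{\mathbf z})\mapsto(\pi\circ f,\tau_{\mathbf z}\circ\pi^{-1})$ preserves both their joint law and the event of isolation. The permutations act transitively on the pairs just counted. Hence each of these pairs satisfies
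\begin{equation}\label{hit}
\Pr\{f(\mathbf j)=i,\ \tau_{\mathbf z}=\tau\}\ge\frac1{2m|\mathcal T|}.
\end{equation}

\emph{The link symbol}: Draw a list of $2\ell m|\mathcal T|$ independent rules. After transmission the transmitter knows $\mathbf J$ and $\mathbf Z$. It lets $F$ be the index of the first rule with $f(\mathbf J)=U_1$ and $\tau_{\mathbf Z}=U_2$. If there is none, it lets $F$ be $U_2$ itself, from a separate part of the alphabet. Thus
\[
|\mathcal F|=(2\ell m+1)|\mathcal T|.
\]
By (\ref{hit}), the probability that no rule fits is at most $o(1)+e^{-\ell}$, averaged over lists. Fix a list that does at least as well.

\emph{Rates}: In every case $(F,\mathbf Z)$ determines $U_2$, so $I_2=\log|\mathcal T|$. Therefore
\begin{equation}\label{t1}
I_2-\log|\mathcal F|=-\log m-o(\ell)=-\ell(H(J|\theta,Z^n)+\delta)-o(\ell).
\end{equation}
Since $\log(Lm)=O(\ell)$, Fano's inequality gives $H(U_1|F,\mathbf J)=o(\ell)$. The time-averaged law of $\theta$ is as close as we wish to its nominal law, and the same follows for the channel input. By concavity and continuity of conditional entropy, $H(\mathbf J|\mathbf Y)\le\ell(H(J|Y^n)+\delta)$. Hence
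\[
I_1\ge\log(Lm)-H(U_1|F,\mathbf J)-H(\mathbf J|\mathbf Y)\ge\log(Lm)-\ell(H(J|Y^n)+\delta)-o(\ell).
\]
Adding (\ref{t1}) cancels $\log m$ and yields
\begin{equation}\label{t2}
I_1+I_2-\log|\mathcal F|\ge\ell\big(I(\theta;J,Z^n)-H(J|Y^n)-2\delta\big)-o(\ell).
\end{equation}
The strategy has length $\ell n$. The bounds on $r$ and $g$ follow from (\ref{t1}), (\ref{t2}) and Lemma \ref{L4}.

\emph{Keys}: Under full feedback, the inner code has $H(Y^n,Z^n|\theta)=nH(Y,Z|W)$. Since all the words $\boldsymbol\theta(l)$ are typical,
\[
H(T_1,T_2|U_1,U_2)\ge\ell\big(nH(Y,Z|W)-\delta\big),\qquad
H(T_2)\le\log|\mathcal F|+\ell\big(nH(Z)+\delta\big).
\]
So $d_1\ge g+H(Y,Z|W)-H(Z)-2\delta$. In the same way, $d_2\ge g+H(Y,Z|W)-H(Y)-2\delta$. The claim now follows from (\ref{four}).
\end{IEEEproof}

\subsection{Completion of the Proofs}

\emph{Uniformity}: The four quantities in (\ref{four}), with $C_0$ removed, range over a bounded set that depends only on the channel. Choose finitely many distributions whose vectors form a $\delta$-net of this set, and fix a strategy for each. If a tuple satisfies the inequalities of a region, then some member of the net satisfies them to within $2\delta$. Let $C'$ exceed by $\epsilon$ the largest value of $I_2/n$ among the chosen strategies. For $R_2\ge C'$, the condition $I_2/n\le R_2$ of Lemma \ref{L3} still holds after $\epsilon$ is subtracted. The constant $C'$ does not depend on $C_0$. The same argument applies to each family of strategies below. We take $\delta$ to be a small enough multiple of $\epsilon$, and we take one $C'$ for all families and for both orders of the receivers where needed.

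\emph{Theorem \ref{T1}, part 2}: Let $C_0\ge C^*=2C'$. There are three cases.

Suppose first that both rates are below $C'$, so that $R_1+R_2\le C_0$. Use the strategy with $n=1$, constant $U_1,U_2,F$, and a random input. It has $r=g=0$, $d_1=H(Y|Z)$ and $d_2=H(Z|Y)$. Since $\Lambda\ge0$, Lemma \ref{L3} gives the result.

Otherwise we may assume by symmetry that $R_2\ge C'$. If $R_2\le C_0$, this bound and (\ref{m1}) together say that $R_2\le C_0+\min\{0,B\}$. Lemmas \ref{L3} and \ref{L5} give the result.

Finally let $R_2>C_0$, so that $R_1=0$ by (\ref{range}). Apply Lemma \ref{L1} with $A_0=Z$. Use the strategy of length $k$ with constant $U_1$, i.i.d.\ $U_2=W^k$, inputs drawn from $P(x|W_i)$, and $F=\sigma(J)$. Lemma \ref{L1} gives
\begin{align*}
\log|\mathcal F|&\le k\big(I(S;E)-I(S;Z)+\delta\big),\\
I_2&\ge I(W^k;J,Z^k)-H(J|F,Z^k)\ge k\big(I(W;S,Z)-2\delta\big),\\
H(T_1)&\le kH(Y)+H(J|Y^k)\le k\big(H(Y)+I(S;E)-I(S;Y)+\delta\big).
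\end{align*}
Also $H(T_1,T_2|U_2)\ge kH(Y,Z|W)$. By (\ref{G}) and (\ref{four}), $g=r\ge B-3\delta$ and $d_2\ge H(Z|Y)-\Lambda-3\delta$. Lemma \ref{L3} completes the proof.

\emph{Theorem \ref{T2}}: Apply Lemmas \ref{L3} and \ref{L5} with $W=X$. For (\ref{sum}), take a maximizing distribution, for which $\Gamma\ge0$. The pair $R_2=C_0+\min\{0,B\}$, $R_1=\Gamma-\min\{0,B\}$ lies in $\mathcal P(C_0)$. It is $\epsilon$-achievable for all large $C_0$.

\emph{Theorem \ref{T3}}: Fix $P(q,x)$. Write $X=V(Q)$, where $V$ is a random map from $\mathcal Q$ to $\mathcal X$ that is independent of $Q$. Consider an auxiliary channel with input $V$. It draws $Q$ internally, feeds $V(Q)$ to the original channel, and gives $Y$ to Receiver 1 and $(Z,Q)$ to Receiver 2. Take $W=V$ and $S=Y$. Since $Y$ is a function of $(X,Z)$, we get $B=I(X;Z|Q)\ge0$ and $\Gamma=I(X;Y,Z|Q)$. Lemma \ref{L5} gives a strategy for this channel, of some length $n$, with $r\ge-\delta$ and $g\ge\Gamma-\delta$.

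Run this strategy on the original channel, with an independent i.i.d.\ sequence $Q^n$ appended to $U_2$ in place of the internal draws. All joint laws are unchanged, and so is $I_1$. The new value of $I_2$ is
\[
I(U_2,Q^n;F,Z^n)\ge I(Q^n;Z^n)+I(U_2;F,Z^n,Q^n).
\]
The last term is the old value of $I_2$. The first term is at least $\sum_iI(Q_i;Z_i)$. Here $Q_i$ is independent of $V_i$, and the time-averaged law of $V_i$ is as close as we wish to that of $V$. By convexity of mutual information in the channel, we can make this sum at least $n(I(Q;Z)-\delta)$. The new strategy therefore has
\[
r\ge I(Q;Z)-2\delta,\qquad g\ge I(Q;Z)+I(X;Y,Z|Q)-2\delta .
\]
By Lemma \ref{L3}, every pair in $\mathcal O_2(C_0)$ with $R_2\ge C'$ is $\epsilon$-achievable. The case $R_1\ge C'$ is symmetric. If both rates are below $C'$ and $C_0\ge2C'$, the link carries both messages.

\section{Examples}\label{secV}

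\subsection{An Inner Product Channel}

Let $X$ be a bit. Let $Y=(\mathbf a,\alpha)$ and $Z=(\mathbf b,\beta)$ take values in $\mathbb F_2^k\times\mathbb F_2$. Given $X=x$, the pair of outputs is uniform subject to
\[
\langle\mathbf a,\mathbf b\rangle+\alpha+\beta=x .
\]
Each output alone is uniform and independent of the input. The outer bound then forces $R_1,R_2\le C_0$, so Theorem \ref{T1} describes the entire limiting rate-equivocation region.

Take $W=X$ uniform, with $S=Y$ in $\mathcal R_2$ and $S=Z$ in $\mathcal R_1$. Then the tuples with $R_1+R_2=C_0+1$, $R_1,R_2\ge k+1$ and $\Delta_1=\Delta_2=k+1$ are $\epsilon$-achievable for large $C_0$. For $C_0\ge1$, the cut-set bound and the Ozarow--Leung bounds also allow the pair $(1,C_0)$. We show that this pair is far from achievable when $k$ is large.

Suppose that $S\to(X,Z)\to Y$, and fix a value $s$. Let $\mu=\max_{\mathbf b}P(\mathbf b|s)$. Given $(x,\mathbf b,\beta)$, the density of $Y$ relative to the uniform law is $1+(-1)^{x+\beta}\chi_{\mathbf b}$, where $\chi_{\mathbf b}(\mathbf a,\alpha)=(-1)^{\langle\mathbf a,\mathbf b\rangle+\alpha}$. These functions are orthonormal and have mean zero. Bounding relative entropy by the logarithm of the second moment of the density gives
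\[
D(P_{Y|s}\|P_Y)\le\log\Big(1+\sum_{\mathbf b}P(\mathbf b|s)^2\Big)\le\mu\log e .
\]
The Donsker--Varadhan inequality, applied to the indicator of the most likely $\mathbf b$, gives
\[
D(P_{Z|s}\|P_Z)\ge\mu\log e-\log\big(1+(e-1)2^{-k}\big).
\]
Averaging over $s$, we obtain
\begin{equation}\label{ip}
I(S;Y)-I(S;Z)\le(e-1)2^{-k}\log e<2.5\cdot2^{-k}.
\end{equation}

Now use the converse of Theorem \ref{T2}. Under full feedback, $R_2=C_0$ forces $I(S;Y|X,Z)=0$ in (\ref{p1}). Hence $R_1<2.5\cdot2^{-k}$, although the earlier bounds allow $R_1=1$. If only $Z$ is fed back, the Markov chain always holds, and the sum capacity is less than $C_0+2.5\cdot2^{-k}$ for every $C_0$.

\subsection{An Additive Noise Channel without a Link}

A wide common link can be part of an ordinary channel. Let $Y=X+N_1$ and $Z=X+N_2$ modulo $q$. The noise pair is independent of $X$ and has a fixed law on $\{0,\dots,w\}^2$. Let $C_0=0$, and suppose that only $Z$ is fed back. Define
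\[
\Phi=\sup\big[H(V+N_2|S)-H(V+N_1|S)\big],
\]
where $V$ is integer valued, the sums are in $\mathbb Z$, and $(S,V)\to N_2\to N_1$. Note that $0\le\Phi\le H(N_2-N_1)$. We claim that the sum capacity satisfies
\begin{equation}\label{add}
\lim_{q\to\infty}(C_\Sigma-\log q)=\Phi-H(N_2).
\end{equation}

For an additive channel with constant $\tY$, the expression in (\ref{sum}) equals
\begin{equation}\label{add2}
H(Y)-H(N_2)+H(Z|S)-H(Y|S).
\end{equation}
For the upper bound, let $D$ be an independent uniform shift. Put $S'=(S,D)$, and let $V\in\{0,\dots,q-1\}$ represent $X+D$. Then $(S',V)\to N_2\to N_1$ and $H(Z|S)\le H(V+N_2|S')$. The event $V+N_1\ge q$ has probability at most $w/q$. So $H(V+N_1|S')\le H(Y|S)+h(w/q)$ for $q\ge2w$. Theorem \ref{T2} gives $C_\Sigma\le\log q-H(N_2)+\Phi+h(w/q)$.

For the lower bound, fix an integer $a$ and send $(a+w)X_0+X'$, where $0\le X'<a$ and $0\le X_0<\lfloor q/(a+w)\rfloor$. Both receivers recover $X_0$ exactly, which provides a link of rate $\log\lfloor q/(a+w)\rfloor$. What remains is a fixed channel with integer outputs $Y'=X'+N_1$ and $Z'=X'+N_2$. Take $X'$ uniform, generate any admissible $(S,V)$ from $N_2$, and use the auxiliary variable $S''=(S,X'-V)$. Then $H(Y')\ge\log a$, $H(Y'|S'')\le H(V+N_1|S)$ and
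\[
H(Z'|S'')\ge H(V+N_2|S)-\big(H(X'-V)-\log a\big).
\]
The term in parentheses vanishes as $a\to\infty$. Apply (\ref{sum}) and (\ref{add2}), let $q\to\infty$ and then $a\to\infty$, and take the supremum over $(S,V)$. This proves (\ref{add}).

\section{Conclusion}\label{secVI}

For every finite-alphabet broadcast channel with full feedback, we found the limiting tradeoff between two rates and two equivocation rates as a common link becomes wide, provided that neither rate exceeds the link rate or one rate is zero. Keys and descriptions suffice for one message. For two messages we combined them with a table construction. The same construction gives the limiting sum capacity when only one receiver's feedback is perfect.

The two corners beyond the link rate remain open for general channels, as does the region for a narrow link or no link. The link rates required by our proof are very large, and we do not know the smallest ones that suffice.

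\appendices
\section{Proof of the Converses}
\renewcommand{\theequation}{A\arabic{equation}}

Fix $C_0$ and a sequence of codes achieving the given tuple. Write $M=(M_1,M_2)$, and let $\lesssim$ denote inequality up to $o(N)$. Put
\[
S_i=(M_1,F,Y^{i-1},Z_{i+1}^N).
\]
Variables without a time index are taken at an independent uniform time, and this time is included in every auxiliary variable. Telescoping the entropies $H(Y^{i-1},Z_i^N|M_1,F)$ over $i$ gives
\begin{equation}\label{tel}
H(Z^N|M_1,F)-H(Y^N|M_1,F)=N\big(H(Z|S)-H(Y|S)\big).
\end{equation}
For each kind of feedback we show below that
\begin{equation}\label{key}
H(F,Z^N|M)\ge N\big(H(Z)-B\big),
\end{equation}
with $B$ as in (\ref{B}). Given (\ref{key}), Fano's inequality yields
\[
NR_2\lesssim I(M;F,Z^N)\le NC_0+NH(Z)-H(F,Z^N|M)\le N(C_0+B).
\]
With (\ref{tel}) it also yields
\begin{align*}
N(R_1+R_2)&\lesssim I(M_1;F,Y^N)+I(M_2;F,Z^N|M_1)\\
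&=H(F,Y^N)+H(Z^N|M_1,F)-H(Y^N|M_1,F)-H(F,Z^N|M)\\
&\le N\big(C_0+H(Y)+H(Z|S)-H(Y|S)-H(Z)+B\big)\\
&=N(C_0+\Gamma).
\end{align*}

\emph{Theorem \ref{T1}, part 1}: Let $W_i=(M,Y^{i-1},Z^{i-1})$. Then $W\to X\to(Y,Z)$, also for stochastic encoders. The chain rule gives
\begin{equation}\label{two}
H(Y^N,Z^N|M)=NH(Y,Z|W),\qquad H(Y^N|M,F,Z^N)=NH(Y|W,S,Z).
\end{equation}
Hence
\[
H(F,Z^N|M)=H(F,Y^N,Z^N|M)-H(Y^N|M,F,Z^N)\ge N\big(H(Y,Z|W)-H(Y|W,S,Z)\big).
\]
This is (\ref{key}), so (\ref{m1}) and (\ref{m2}) hold up to $o(1)$.

Each receiver decodes its own message. Fano's inequality, (\ref{tel}), (\ref{two}) and (\ref{pen2}) therefore give
\begin{align*}
N\Delta_2&\lesssim H(Z^N|M_1,F,Y^N)\\
&=H(Z^N|M_1,F)-H(Y^N|M_1,F)+H(Y^N|M_1,F,Z^N)\\
&\lesssim N\big(H(Z|S)-H(Y|S)+H(Y|W,S,Z)\big)\\
&=N\big(H(Z|Y)-\Lambda\big).
\end{align*}
This is (\ref{m4}). Similarly, $N\Delta_1\lesssim H(Y^N|F,Z^N)\le NH(Y|Z)$. None of these bounds involves $X$. We may therefore redraw $S$ from its law given $(W,Y,Z)$, which gives the form (\ref{law1}).

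It remains to obtain (\ref{m3}). Put $B_0=I(W;Y,Z)-H(Y|Z)$. If $R_2\le C_0+B_0$, replace $S$ by $Y$. Then $B=B_0$ and $\Lambda=0$, and all four inequalities hold up to $o(1)$. Otherwise keep $S$. By (\ref{m2}),
\[
\Delta_1\le R_1\le I(W;Y,Z)-\Lambda-B_0+o(1)=H(Y|Z)-\Lambda+o(1).
\]
So the tuple lies in $\mathcal R_2(C_0)$. By symmetry it lies in $\mathcal R_1(C_0)$.

\emph{Theorem \ref{T2}}: There is no secrecy constraint, so we may fix the private randomness at its best value. Then $X_i$ is a function of $(M,Z^{i-1},\tY^{i-1})$, and $F$ is a function of $(M,Z^N,\tY^N)$. Given $(M,Z^N,\tY^N)$, the outputs $Y_i$ are independent, with laws $P(y|X_i,Z_i,\tY_i)$. This implies the Markov chains
\[
S_i\to(X_i,Z_i,\tY_i)\to Y_i,\qquad
Y^{i-1}\to(M,Z^{i-1},\tY^{i-1})\to(F,Z^N,\tY^N).
\]
The first chain gives the required form of the distribution. The second gives
\[
H(\tY^N|M,F,Z^N)=\sum_iH(\tY_i|M,F,Z^N,\tY^{i-1},Y^{i-1})\le NH(\tY|X,S,Z).
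\]
Since $H(Z^N,\tY^N|M)=NH(Z,\tY|X)$, it follows that
\[
H(F,Z^N|M)\ge N\big(H(Z,\tY|X)-H(\tY|X,S,Z)\big).
\]
This is (\ref{key}) with $W=X$. So (\ref{p1}) and (\ref{p2}) hold up to $o(1)$. The cardinality bound and compactness remove the $o(1)$ terms.

\emph{The bound (\ref{ol})}: We include the argument of \cite{EG,OL} for completeness. Let $Q_i=(M_2,Y^{i-1},Z^{i-1})$ and $\xi=H(F|M_2,Y^N,Z^N)\ge0$. Then
\begin{align*}
NR_2&\lesssim I(M_2;Z^N)+I(M_2;F|Z^N)\le NI(Q;Z)+NC_0-\xi,\\
NR_1&\lesssim I(M_1;F,Y^N,Z^N|M_2)\le NI(X;Y,Z|Q)+\xi .
\end{align*}
The first inequality and the sum of the two give (\ref{ol}), by the support lemma and compactness. Exchanging the receivers gives $\mathcal O_1(C_0)$.

\end{document}
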